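# Estimation of an improved surrogate model for the maximum of a response curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome of a vibration experiment is often the maximum $m^*(x)=\max_tF^*(x,t)$ of a response curve, with input $x\in[0,1]^d$ and scalar frequency $t$. We assume that $F^*$ is $p$-smooth with $p>2$ and that each curve consists of a bounded number of convex or concave pieces. We show that such maxima have metric entropy $\delta^{-(d+1-2/p)/p+o(1)}$, so the frequency costs the fraction $1-2/p$ of a dimension. Suppose further that sufficiently many runs of a simulator provide curves $F$, that $F$ and $(F^*-F)/\alpha_n$ are $p$-smooth with $\alpha_n\le1$, and that $n$ maxima are observed with sub-Gaussian noise of size $\alpha_n$. Then the minimax squared $L_2$ error is, up to a factor $n^{o(1)}$,
$$\alpha_n^2\cdot\min\Big\{n^{-\frac{2p}{2p+d+1}},\ (\alpha_n^{1/p}n)^{-\frac{2p}{2p+d+1-2/p}}\Big\}.$$

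## 1 Introduction

The aim of this paper is to predict the maximal amplitude of a vibrating system from an imperfect simulator $m$ and a few experiments. Kersting and Kohler [10] treat this problem for a beam with piezo-elastic supports; see also [7] and the earlier method of [13]. They fit a neural network to the residuals of a surrogate of $m$. Let $m^*$ be the true regression function. If $m$ and $(m^*-m)/\alpha_n$ satisfy $(p,C)$-smooth hierarchical interaction models of order $d^*$, the experiments contribute the term $\alpha_n^2(\log n)^3n^{-2p/(2p+d^*)}$ to their error bound.

However, a maximal amplitude is the maximum of a curve, and it is the curve that depends smoothly on the input. The maximum has a kink wherever one resonance peak overtakes another. Classical tuning rules for absorbers and shunt circuits aim at two peaks of about equal height [5, 8], so such kinks are to be expected. We therefore ask: *what is the optimal rate if smoothness is assumed for the response curves, while only their maxima are measured?*

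We answer this for $p>2$ and curves with boundedly many convex or concave pieces. Upper and lower bounds agree up to a factor $(\log n)^{c\log\log n}$.

- Without a simulator the effective dimension is $d+1-2/p$. For hierarchical models built from such maxima it is $d^*+1-2/p$.
- With enough simulated curves of accuracy $\alpha_n$, and noise of the same size, the optimal rate is the one in the abstract. The frequency costs a full dimension once $\alpha_n\le n^{-2/(2p+d+1)}$.
- If $\alpha_n\le n^{-p/d}$, a method that uses only the simulated maxima cannot beat the uncorrected simulator in the worst case by more than a constant factor.

The previous entropy bounds known to us for this class are $\delta^{-(d+1)/p}$ from above and $\delta^{-d/p}$ from below, which follow from Kolmogorov and Tikhomirov [14], and $\delta^{-d/2}$ from above, which follows from semiconvexity and Bronshtein [3]. None of these exponents is the correct one for any $p>2$. The regularity of maxima of smooth families was studied by Yomdin [16] and Kiselman [11]. Covering numbers for solutions of definable optimization problems appear in [9]. The advantage of modelling an intermediate output of a simulator is known from Bayesian optimization [1].

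Our proof uses two classical devices: the square-root count in the piecewise linear approximation of convex functions, and Yomdin's method of counting cubes after replacing a smooth function by a polynomial [17]. The new step is a recursion over scales (Lemma 3).

## 2 Mathematical description of the problem

- $X$ is a $[0,1]^d$-valued input with an arbitrary distribution.
- $F^*:[0,1]^d\times[0,1]\to\mathbb R$ gives the response curves of the real system, and $F$ gives those of the simulator. Their maxima are
$$m^*(x)=\max_{t\in[0,1]}F^*(x,t),\qquad m(x)=\max_{t\in[0,1]}F(x,t).$$
- The experimental data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, where $Y=m^*(X)+\epsilon$.
- The simulator can be run at $L_n$ chosen inputs. A run at $x$ returns the curve $F(x,\cdot)$.

The letter $c$ denotes positive constants that may change from line to line. They depend only on $d$ and on the parameters $p,C,\kappa$ below. In the corollaries they may also depend on the other fixed parameters.

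## 3 Maxima of smooth response curves

Let $p=q+s>2$ with $q\in\mathbb N$ and $s\in(0,1]$.

- A function is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,q$ are bounded by $C$, and those of order $q$ are Hölder continuous with exponent $s$ and constant $C$.
- A function on $[0,1]$ *has $\kappa$ pieces* if $[0,1]$ can be divided into at most $\kappa$ intervals on each of which it is convex or concave.
- $\mathcal E_d$ is the set of functions $x\mapsto\max_tH(x,t)$ on $[0,1]^d$, where $H$ is $(p,C)$-smooth and every $H(x,\cdot)$ has $\kappa$ pieces. The pieces may depend on $x$.

The amplitude response of a damped linear system with boundedly many degrees of freedom is the square root of a rational function of bounded degree. It therefore has a bounded number of pieces. We assume nothing about the sharpness or separation of the peaks.

Following [2, 12], we also consider compositions. Fix $d^*\le d$ and $K\in\mathbb N$. A *component* is a function $\max_tH(\cdot,t)$ as above, with $H$ defined on $\mathbb R^{d^*}\times[0,1]$.

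- A *hierarchical maximum model of level $0$* is a function $g_1(a_1^Tx,\dots,a_{d^*}^Tx)$ with a component $g_1$ and vectors $a_j\in[-1,1]^d$.
- A *model of level $l+1$* is a function $\sum_{k=1}^Kg_k(f_{1,k}(x),\dots,f_{d^*,k}(x))$ with components $g_k$ and models $f_{j,k}$ of level $l$.

## 4 Definition of the estimate

The estimate corrects the simulated curves and maximizes afterwards. Dyadic cubes and intervals are always closed. For $\alpha_n\in(0,1]$ set
$$\psi_n=\min\Big\{n^{-\frac{2p}{2p+d+1}},\ (\alpha_n^{1/p}n)^{-\frac{2p}{2p+d+1-2/p}}\Big\},\qquad V(n)=\exp\big((\log\log n)^2\big).$$
Let $\rho$ be the largest power of two with $\rho^{2p}\le\psi_n$.

- For a cube $Q$ of side $h$, let $\Pi_Q$ denote interpolation by polynomials of degree at most $q$ in each variable, at the $(q+1)^d$ equidistant grid points $x_i$ of $Q$ (the *nodes*). Its Lebesgue constant $\Lambda\ge1$ does not depend on $Q$. By Taylor's theorem,
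$$|f-\Pi_Qf|\le c_0h^p\quad\text{on }Q\text{ for every }(p,2C)\text{-smooth }f.\tag{1}$$
On functions of $(x,t)$, the operator $\Pi_Q$ acts on $x$.
- Divide $[0,1]^d$ into $k^d$ congruent cubes, with $k$ maximal such that $k^d(q+1)^d\le L_n$. Run the simulator at their nodes. Let $F_{L_n}$ be the piecewise interpolant and put $m_{L_n}=\max_tF_{L_n}(\cdot,t)$.
- A *patch* is a tuple $(Q,I,b,P)$. Here $Q$ is a dyadic cube of side $\rho$, $I$ is a dyadic interval of length at least $\rho$, and $b\in\{0,1\}$. The polynomial $P(x,t)$ has degree at most $q$ in each variable. Its values at the $(q+1)^{d+1}$ equidistant grid points of $Q\times I$ are integer multiples of $\alpha_n\rho^p$ of modulus at most $\alpha_n\rho^{-3}$.
- For a continuous function $G(x,t)$ and a set $\mathcal P$ of patches whose cubes cover $[0,1]^d$, put
$$f_{G,\mathcal P}(x)=\max\big\{(G-b\,\Pi_QG+P)(x,t):\ (Q,I,b,P)\in\mathcal P,\ x\in Q,\ t\in I\big\}.$$
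- With $T_\beta(z)=\operatorname{sign}(z)\min\{|z|,\beta\}$, define the finite class
$$\mathcal H_n=\big\{m_{L_n}+T_{C\alpha_n}(f_{F_{L_n},\mathcal P}-m_{L_n}):\ |\mathcal P|\le M_n\big\}$$
and the least squares estimate
$$\hat m_n=\arg\min_{f\in\mathcal H_n}\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2.$$

The estimate uses $p$, $C$ and $\alpha_n$. We make no claim about its computational cost.

## 5 Main results

We use the following assumptions.

- **(A1)** $F$ is $(p,C)$-smooth.
- **(A2)** $F^*=F+\alpha_n\Phi$, where $\Phi$ is $(p,C)$-smooth.
- **(A3)** $F^*(x,\cdot)$ has $\kappa$ pieces for every $x$.
- **(A4)** $\mathbf E\{e^{z\epsilon}\mid X\}\le e^{z^2\alpha_n^2/2}$ for all $z\in\mathbb R$.

Throughout, $p>2$, $\alpha_n\in(0,1]$, and $n$ exceeds a constant that does not depend on $\alpha_n$. For an estimate $\tilde m$ write
$$\mathcal R(\tilde m)=\mathbf E\int|\tilde m-m^*|^2\,d\mathbf P_X.$$

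**Theorem 1.** *Assume (A1)–(A4) and $L_n\ge(q+1)^d$. Let $M_n=\lceil V(n)^{c_1}n\psi_n\rceil$ with a sufficiently large constant $c_1$. Then*
$$\mathcal R(\hat m_n)\le V(n)^c\cdot\alpha_n^2\cdot\psi_n+c\cdot L_n^{-2p/d}.$$

**Theorem 2.** *Let $X$ be uniformly distributed on $[0,1]^d$.*

*(a) Let $\epsilon\sim N(0,\alpha_n^2)$ be independent of $X$. There is an $F$ satisfying (A1) such that every estimate $\tilde m$, even one that knows $F$, has*
$$\mathcal R(\tilde m)\ge c\cdot\alpha_n^2\cdot\psi_n$$
*for some $F^*$ satisfying (A2) and (A3).*

*(b) Let $\alpha_n\le n^{-p/d}$ and $\epsilon=0$. Every estimate $\tilde m$ that depends on the simulator only through the function $m$ has $\mathcal R(\tilde m)\ge c\cdot\alpha_n^2$ for some $F,F^*$ satisfying (A1)–(A3).*

The uncorrected simulator has $\mathcal R(m)\le C^2\alpha_n^2$, so part (b) excludes any gain in order. This does not contradict [10], where smoothness of $(m^*-m)/\alpha_n$ is assumed. That assumption does not follow from smoothness of $(F^*-F)/\alpha_n$.

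**Theorem 3.** *Let $\gamma=(d+1-2/p)/p$. For all sufficiently small $\delta>0$, the $\delta$-covering number of $\mathcal E_d$ in the supremum norm satisfies*
$$c\cdot\delta^{-\gamma}\le\log\mathcal N(\delta,\mathcal E_d)\le V(1/\delta)^c\cdot\delta^{-\gamma}.$$

**Corollary 1.** *Suppose that no simulator is available. Let $m^*$ range over the hierarchical maximum models of level at most $l$, let $\mathbf P_X$ be arbitrary, and let the noise satisfy (A4) with $\alpha_n=1$. Then*
$$c\cdot n^{-\frac{2p}{2p+d^*+1-2/p}}\le\inf_{\tilde m}\sup\mathcal R(\tilde m)\le V(n)^c\cdot n^{-\frac{2p}{2p+d^*+1-2/p}}.$$

As in [10], the improved surrogate yields a density estimate. We do not claim that the following rate is optimal.

**Corollary 2.** *In the setting of Theorem 1, let $Y$ have an $(r,C)$-smooth density $g$, $r\in(0,1]$, supported in a fixed compact interval. Assume $\max\{\mathbf E\epsilon^2,L_n^{-2p/d}\}\le\alpha_n^2\psi_n$. Set $h=(\alpha_n^2\psi_n)^{1/(2r+2)}$, take $N_n\ge h^{-(2r+1)}$ further independent copies $X_{n+i}$ of $X$, and put*
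$$\hat g(y)=\frac1{N_nh}\sum_{i=1}^{N_n}\mathbf 1\{|y-\hat m_n(X_{n+i})|\le h/2\}.$$
*Then $\mathbf E\int|\hat g-g|\,dy\le V(n)^c\cdot(\alpha_n^2\psi_n)^{r/(2r+2)}$.*

## 6 Application to a test model

The following model shows where the fraction $2/p$ comes from, and it supplies the lower bounds. It has a single shallow peak that sweeps quickly through the frequency band as $x^{(1)}$ changes.

Let $\rho\le1/8$ be a power of two, let $\alpha\in(0,1]$, and put
$$\ell=\max\{\rho,\ \alpha^{1/p}\rho^{1-2/p}\}\le1.\tag{2}$$
Let $\nu$ be the smallest power of two with $\nu\ge\ell$. Choose a $1$-periodic $C^\infty$ function $U:\mathbb R\to[0,1]$ with $U(y)=y$ on $[1/4,3/4]$. Choose a $C^\infty$ function $\varphi:\mathbb R^{d+1}\to[0,1]$ that is supported in $[-1/8,1/8]^{d+1}$ and equals $1$ on $[-1/16,1/16]^{d+1}$.

Let $Z$ consist of the points $z\in\mathbb R^{d+1}$ with
$$z^{(2)},\dots,z^{(d+1)}\in\rho\mathbb Z\cap[3/8,5/8],\qquad z^{(1)}=\nu\,(i+z^{(d+1)}),\quad i\in\{0,\dots,1/\nu-1\}.$$
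Then $|Z|\ge(4\rho)^{-d}/\nu$, and the functions $\varphi_z=\varphi((\cdot-z)/\rho)$ have disjoint supports. For $\omega\in\{0,1\}^Z$ set
$$F(x,t)=-a\nu^p\big(t-U(x^{(1)}/\nu)\big)^2,\qquad \Phi_\omega=a'\rho^p\sum_{z\in Z}\omega_z\varphi_z,\qquad F^*_\omega=F+\alpha\Phi_\omega.$$

For $j\le q+1$, the derivatives of order $j$ of $F$ and $\Phi_\omega$ are bounded by $ca\nu^{p-j}$ and $ca'\rho^{p-j}$. So both functions are $(p,C/2)$-smooth on $\mathbb R^d\times[0,1]$ if the constants $a,a'\in(0,1]$ are small. We also require $a'\le a/64$ and $a'\|\partial_t^2\varphi\|_\infty\le2a$. Since $\nu^p\ge\alpha\rho^{p-2}$, every $F^*_\omega$ is then concave in $t$. Thus (A1)–(A3) hold.

Put $\chi_z=\max_t(F+\alpha a'\rho^p\varphi_z)(\cdot,t)$, so that $0\le\chi_z\le\alpha a'\rho^p$. Suppose $\chi_z(x)>0$. Then some point $(x,t)$ in the support of $\varphi_z$ satisfies
$$|t-U(x^{(1)}/\nu)|<\rho\sqrt{a'/a}\le\rho/8.$$
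On this support $U(x^{(1)}/\nu)=z^{(d+1)}+(x^{(1)}-z^{(1)})/\nu$. Hence $x$ lies in the box
$$D_z=\big\{x:\ |x^{(1)}-z^{(1)}|\le\nu\rho/4,\ \ |x^{(j)}-z^{(j)}|\le\rho/4\ \ (2\le j\le d)\big\}.$$
These boxes are disjoint subsets of $[0,1]^d$. On $D_z$ shrunk about its centre by the factor $4$, the choice $t=U(x^{(1)}/\nu)$ gives $\chi_z=\alpha a'\rho^p$. Since $\sum_z\omega_z\varphi_z=\max_z\omega_z\varphi_z$, we obtain
$$\max_tF^*_\omega(\cdot,t)=\sum_z\omega_z\chi_z,\qquad \|\chi_z\|_\infty=\alpha a'\rho^p,\qquad 8^{-d}\le\frac{\int\chi_z^2\,dx}{(\alpha a'\rho^p)^2\,\nu\rho^d}\le2^{-d}.\tag{3}$$

So the maximum reveals about $\rho^{-d}/\ell$ independent bumps. For $\alpha=1$ this is $\rho^{-(d+1-2/p)}$. The table gives some resulting exponents $\beta$ in the rate $\alpha_n^2n^{-\beta}$.

| $(d,p)$ | $(1,3)$ | $(1,4)$ | $(5,4)$ |
|---|---|---|---|
| smooth residual, as in [10] with $d^*=d$ | $6/7$ | $8/9$ | $8/13$ |
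| maximum of a curve, $\alpha_n=1$ | $9/11$ | $16/19$ | $16/27$ |
| maximum of a curve, $\alpha_n\le n^{-2/(2p+d+1)}$ | $3/4$ | $4/5$ | $4/7$ |

## 7 Proofs

### 7.1 Auxiliary results

For an interval $I=[t_1,t_2]$ let $\Delta_Iu=u(t_2)-u(t_1)$, and let $kI$ be the concentric interval of length $k|I|$. Define the seminorm
$$e(u,I)=\min_{\bar u\text{ affine}}\ \sup_I|u-\bar u|.$$
Put $\theta=1/(32\Lambda)$.

**Lemma 1.** *Let $u\in C^1[0,1]$ have $\kappa$ pieces, with $|u|\le2C$. Let $\tau\in(0,1]$, and let $w\le1$ be a power of two.*

*(a) A dyadic interval $J$ contains at most $c\,(1+\sqrt{e(u,J)/\tau})$ dyadic intervals $I$ of length $w$ with $e(u,I)>\tau$.*

*(b) All but at most $c\,(1+\log(1/\tau))$ dyadic intervals $I$ of length $w$ satisfy*
$$3I\subset[0,1]\quad\text{and}\quad e(u,3I)\le\theta\,(|\Delta_Iu|+\tau).\tag{4}$$

*Proof.* In (a) we first subtract an affine function, so that $|u|\le e(u,J)$ on $J$. In both parts, divide $[0,1]$ into at most $2\kappa$ intervals on which $u'$ is monotone and of constant sign. For all but $c$ dyadic intervals $I$ of length $w$, the interval $5I$ lies in one of these parts. It suffices to count within one part. By the symmetries $u\mapsto-u$ and $t\mapsto1-t$ we may assume that $u'$ is nonnegative and nondecreasing there. Comparison with a tangent gives $e(u,I')\le|I'|\,\Delta_{I'}u'$ for each subinterval $I'$.

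(a) Across each interval being counted, $u'$ grows by more than $\tau/w$. Across the $k$-th of them from the left, $u$ therefore grows by at least $(k-1)\tau$. If there are $N$ of them, then $N(N-1)\tau/2\le2e(u,J)$.

(b) Number the dyadic intervals $I_k$ of length $w$ in the part from left to right. The increments $d_k=\Delta_{I_k}u$ are nondecreasing and lie in $[0,4C]$. On $3I_k$ we have $d_{k-2}/w\le u'\le d_{k+2}/w$, so $e(u,3I_k)\le3(d_{k+2}-d_{k-2})$. If (4) fails for $I_k$, then
$$\log(d_{k+2}+\tau)-\log(d_{k-2}+\tau)>\log(1+\theta/3).$$
The left-hand sides are nonnegative for all $k$, and their sum is at most $4\log(1+4C/\tau)$. ∎

**Lemma 2.** *Let a cube $\hat Q$ be divided into $R^d$ congruent cubes, and let $P$ be a polynomial of degree at most $q$ in each variable. Then at most $cR^{d-1}$ of the small cubes $Q$ satisfy $\max_Q|P|>2\min_Q|P|$.*

*Proof.* We may assume that the small cubes have side $1$ and that $P\ne0$. On a cube being counted, $\max_Q|\partial_iP|\ge\max_Q|P|/(2d)$ for some $i$. The $L_1$ and supremum norms are equivalent on polynomials of bounded degree. Hence there is a constant $c_2>0$ such that $Q$ meets
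$$A=\bigcup_{i=1}^dA_i,\qquad A_i=\{x\in\hat Q:\ |\partial_iP(x)|\ge c_2|P(x)|>0\},$$
in a set of volume at least $c_2$.

Consider a line parallel to the $i$-th axis on which $P$ does not vanish identically. There $\partial_iP/P=\sum_j(x^{(i)}-\zeta_j)^{-1}$, with at most $q$ complex roots $\zeta_j$. Each point of $A_i$ on the line is within $q/c_2$ of a root. So the line meets $A_i$ in length at most $2q^2/c_2$. By Fubini's theorem $A$ has volume at most $cR^{d-1}$. ∎

### 7.2 Counting the relevant frequency intervals

Assume (A1)–(A3), so that $F^*$ is $(p,2C)$-smooth. For a dyadic cube $Q$ of side $h$ with nodes $x_i$, put $u_i=F^*(x_i,\cdot)$ and
$$S(Q)=\{t:\ F^*(x,t)=m^*(x)\text{ for some }x\in Q\},\qquad E(Q,I)=\sup_{x\in Q}e(F^*(x,\cdot),I).$$
Both $S$ and $E$ are monotone under inclusion. By (1),
$$E(Q,I)\le\Lambda\max_ie(u_i,I)+c_0h^p.\tag{5}$$
With $B=2c_0+\Lambda$ and $\mu\in(0,1]$, define
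$$\mathcal T(Q,\mu)=\{I\text{ dyadic}:\ |I|>\mu,\ \ I\cap S(Q)\ne\emptyset,\ \ E(Q,I)>Bh^p\}.$$
This finite family is a *tree*: it contains every dyadic ancestor of each of its members. The *leaves* of a tree $\mathcal T$ are the maximal dyadic intervals not in $\mathcal T$. There are $|\mathcal T|+1$ of them, they cover $[0,1]$, and every dyadic interval not in $\mathcal T$ lies in a leaf.

**Lemma 3.** *Let $\rho$ be a power of two, let $\rho\le\lambda\le1$, and put $\eta=2+\log_2(1/\rho)$. Then, summing over the dyadic cubes of side $\rho$,*
$$\sum_Q|\mathcal T(Q,\lambda)|\le\eta^{c\log\eta}\cdot\rho^{-d}\cdot\lambda^{-(1-2/p)}.$$

*Proof.* Call $(h,\mu)$ *admissible* if $h\ge\rho$ is a power of two, $\rho\le\mu\le1$ and $h^p\le\mu^2$. The pair $(\rho,\lambda)$ is admissible. For an admissible pair put
$$v(h,\mu)=\mu^{1-2/p}\,h^d\sum_{Q\text{ of side }h}|\mathcal T(Q,\mu)|.$$
Let $R\ge1$ be the largest power of two with $\sigma:=R^{p/2}\le\mu^{-(1-2/p)}$. Then
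$$2^{-p/2}\mu^{2/p}<\sigma\mu\le\mu^{2/p},\tag{6}$$
and $(Rh,\sigma\mu)$ is admissible. We will show that
$$v(h,\mu)\le c\,\eta^3\big(1+v(Rh,\sigma\mu)\big).\tag{7}$$

Put $\tau=(Rh)^p=\sigma^2h^p\in[\rho^p,1]$. For $Q$ of side $h$ let $\hat Q$ be its dyadic ancestor of side $Rh$. Define the tree
$$\mathcal T'(Q)=\{I\text{ dyadic}:\ |I|>\sigma\mu,\ \ I\cap S(Q)\ne\emptyset,\ \ E(Q,I)>B\tau\}.$$
By monotonicity, $\mathcal T'(Q)\subset\mathcal T(\hat Q,\sigma\mu)$. At most $\eta$ different interval lengths occur in any of these trees.

*Step 1: reduction to $\mathcal T'(Q)$.* Let $J$ be a leaf of $\mathcal T'(Q)$ that contains a member of $\mathcal T(Q,\mu)$. Then $J$ meets $S(Q)$, so $|J|\le\sigma\mu$ or $E(Q,J)\le B\sigma^2h^p$.

In the first case $J$ contains at most $2\sigma$ dyadic intervals longer than $\mu$. In the second case we use that, by (5), each $I\in\mathcal T(Q,\mu)$ has $e(u_i,I)>h^p$ for some $i$. By Lemma 1(a), $J$ contains at most $c\sigma\eta$ such intervals. Hence
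$$|\mathcal T(Q,\mu)|\le c\,\sigma\eta\,(1+|\mathcal T'(Q)|).\tag{8}$$

*Step 2: a polynomial attached to each interval.* Call $I\in\mathcal T'(Q)$ *regular for $Q$* if (4) holds for every $u_i$. By Lemma 1(b), at most $c\eta^2$ members of $\mathcal T'(Q)$ are not regular.

Let $I$ be regular for $Q$. Put $G(x)=\Delta_IF^*(x,\cdot)$ and $\Gamma=\max_Q|G|$. By (4) and (5),
$$E(Q,3I)\le\frac{\Gamma+\tau}{32}+c_0h^p\le\frac\Gamma{32}+\frac{B\tau}2.$$
Since $E(Q,3I)\ge E(Q,I)>B\tau$, it follows that
$$B\tau<E(Q,3I)\le\Gamma/16.\tag{9}$$

There are $x_0\in Q$ and $t_0\in I$ such that $t_0$ maximizes $F^*(x_0,\cdot)$. By (9), this function is within $\Gamma/16$ of an affine function $\bar u$ on $3I$. The points $t_0\pm|I|$ lie in $3I$, so maximality gives
$$\bar u(t_0\pm|I|)\le\bar u(t_0)+\Gamma/8.$$
Thus $|\Delta_I\bar u|\le\Gamma/8$, and therefore $|G(x_0)|\le\Gamma/4$.

Let $P=\Pi_{\hat Q}G$. By (1) and (9), $|P-G|\le2c_0\tau\le\Gamma/16$ on $\hat Q$. Consequently
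$$\min_Q|P|\le5\Gamma/16,\qquad\max_Q|P|\ge15\Gamma/16>0.$$
The polynomial $P$ depends only on $I$ and $\hat Q$. By Lemma 2, a given $I$ is therefore regular for at most $cR^{d-1}$ cubes $Q\subset\hat Q$. This gives
$$\sum_{Q\subset\hat Q}|\mathcal T'(Q)|\le c\,\eta^2R^d+c\,R^{d-1}|\mathcal T(\hat Q,\sigma\mu)|.\tag{10}$$

*Step 3: iteration.* Sum (8) over $Q$, insert (10), and multiply by $\mu^{1-2/p}h^d$. Since
$$\sigma\mu^{1-2/p}\le1\qquad\text{and}\qquad\sigma R^{-1}\mu^{1-2/p}=(\sigma\mu)^{1-2/p},$$
this yields (7).

Now iterate (7), starting from $(\rho,\lambda)$. By (6), each step replaces $y=\log_2(1/\mu)$ by a number at most $2y/p+p/2$. Initially $y\le\eta$, and $2/p<1$. So after at most $c\log\eta$ steps $y$ is bounded by a constant. At that point $v\le2/\mu\le c$. Hence $v(\rho,\lambda)\le\eta^{c\log\eta}$. ∎

### 7.3 Approximation by patches

**Lemma 4.** *Assume (A1)–(A3) and write $\alpha=\alpha_n$. Let $\rho$ be any power of two below a sufficiently small constant, and let $\ell$ be given by (2). Then there is a set $\mathcal P$ of patches with*
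$$|\mathcal P|\le V(1/\rho)^c\cdot\rho^{-d}/\ell\qquad\text{and}\qquad\|f_{F,\mathcal P}-m^*\|_\infty\le c\,\alpha\rho^p.$$

*Proof.* Put $\delta=\alpha\rho^p$ and $\lambda=\min\{1,\rho/\sqrt\alpha\}$, so that $\ell=\rho\lambda^{-2/p}$. Fix a dyadic cube $Q$ of side $\rho$. The leaves of $\mathcal T(Q,\lambda)$ that meet $S(Q)$ cover $S(Q)$, and they have length at least $\rho$. We subdivide each such leaf $J$.

- If $|J|\le\lambda$, divide $J$ into at most $\lambda/\rho$ dyadic intervals of length $\rho$.
- If $|J|>\lambda$, then $\alpha>\rho^2$ and $E(Q,J)\le B\rho^p$. Starting from $J$, bisect an interval $I$ as long as $|I|>\rho$ and $\max_ie(u_i,I)>\delta$. By Lemma 1(a) this produces at most $c\eta/\sqrt\alpha=c\eta\lambda/\rho$ intervals.

Each resulting interval $I$ receives one patch.

If $|I|=\rho$, take $b=0$ and let $P$ interpolate $\alpha\Phi$ on the cube $Q\times I$. By (1) in dimension $d+1$, we have $|F+P-F^*|\le c\delta$ there. The grid values of $P$ are at most $C\alpha$ in modulus.

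If $|I|>\rho$, each $u_i$ is within $\delta$ of an affine function $\bar u_i$ on $I$. Take $b=1$, and let $P(\cdot,t)$ interpolate the values $\bar u_i(t)$ at the nodes $x_i$. Then $|P-\Pi_QF^*|\le\Lambda\delta$ on $Q\times I$. The identity
$$F^*=F-\Pi_QF+\Pi_QF^*+\alpha(\Phi-\Pi_Q\Phi)$$
and (1) give $|F-\Pi_QF+P-F^*|\le c\delta$ there. The grid values of $P$ are at most $2C+1$ in modulus, and in this case $\alpha>\rho^2$.

For small $\rho$ the grid values are thus at most $\alpha\rho^{-3}$ in modulus in both cases. Rounding them towards zero to multiples of $\delta$ changes $P$ by at most $c\delta$ on $Q\times I$.

Every patch now approximates $F^*$ within $c\delta$ on its box. For each $x$, some box contains a point $(x,t)$ with $F^*(x,t)=m^*(x)$. This proves the error bound. By Lemma 3, the number of patches is at most
$$c\eta\,\frac\lambda\rho\sum_Q\big(1+|\mathcal T(Q,\lambda)|\big)\le\eta^{c\log\eta}\rho^{-d-1}\lambda^{2/p}\le V(1/\rho)^c\rho^{-d}/\ell.\qquad∎$$

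We also need a standard bound for least squares estimates.

**Lemma 5.** *Assume (A4). Let $\mathcal H$ be a finite class of measurable functions, any two of which differ by at most $\beta$ in the supremum norm. The least squares estimate $\hat m$ over $\mathcal H$ satisfies*
$$\mathcal R(\hat m)\le c\min_{f\in\mathcal H}\|f-m^*\|_\infty^2+c\,(\alpha_n^2+\beta^2)\frac{\log|\mathcal H|}n.$$

*Proof.* Let $f_0$ attain the minimum, and put $A=\|f_0-m^*\|_\infty$ and $\hat f=\hat m-f_0$. Write $\mathbf P_n$ for the sample mean. The definition of $\hat m$ gives $\mathbf P_n\hat f^2\le2\mathbf P_n(\epsilon\hat f)+2A\,\mathbf P_n|\hat f|$, and hence
$$\mathbf P_n\hat f^2\le8A^2+\mathbf P_n(8\epsilon\hat f-\hat f^2).$$
For fixed $f\in\mathcal H-f_0$, assumption (A4) and the inequality $e^{-z}\le1-z/2$ on $[0,1]$ give
$$\mathbf E\exp\Big(\frac{n\,\mathbf P_n(8\epsilon f-f^2)}{32\alpha_n^2}\Big)\le1,\qquad\mathbf E\exp\Big(\frac{n\,(\int f^2d\mathbf P_X-2\mathbf P_nf^2)}{2\beta^2}\Big)\le1.$$
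By Jensen's inequality, the expected maximum over $f$ of each exponent is at most $\log|\mathcal H|$. Therefore
$$\mathbf E\int\hat f^2\,d\mathbf P_X\le16A^2+(64\alpha_n^2+2\beta^2)\frac{\log|\mathcal H|}n,$$
which implies the claim. ∎

### 7.4 Proofs of the main results

For $\rho$ as in Section 4 and $\ell$ as in (2) with $\alpha=\alpha_n$, the definition of $\psi_n$ gives
$$2^{-(2p+d+1)}\le n\rho^{2p+d}\ell\le1,\qquad 1/n\le\rho\le n^{-1/(2p+d+1)}.\tag{11}$$

**Proof of Theorem 1.** By (11), $\rho^{-d}/\ell\le cn\psi_n$. So the set $\mathcal P$ of Lemma 4 has at most $M_n$ elements if $c_1$ is large.

By (1), $\xi:=\|F_{L_n}-F\|_\infty\le cL_n^{-p/d}$. Moreover,
$$\|f_{F_{L_n},\mathcal P}-f_{F,\mathcal P}\|_\infty\le(1+\Lambda)\xi,\qquad\|m_{L_n}-m^*\|_\infty\le C\alpha_n+\xi.$$
Since truncation is $1$-Lipschitz, $\mathcal H_n$ contains a function within $c\alpha_n\rho^p+(2+\Lambda)\xi$ of $m^*$.

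There are at most $\rho^{-c}$ patches, so $\log|\mathcal H_n|\le cM_n\log n$. Lemma 5 with $\beta=2C\alpha_n$ completes the proof. ∎

**Proof of Theorem 2.** We use Assouad's lemma [15, Section 2.7.2] in the following form. Let the regression functions be $f_0+\sum_z\omega_z\chi_z$ with $\omega_z\in\{0,1\}$ and disjointly supported $\chi_z$. Suppose that changing one $\omega_z$ changes the law of the data by at most $3/4$ in total variation. Then every estimate has risk at least $c\sum_z\int\chi_z^2\,d\mathbf P_X$ for some $\omega$.

(a) Take the model of Section 6. By (3), (11) and $\nu\le2\ell$, the Kullback–Leibler divergence between neighbouring laws is
$$\frac n{2\alpha_n^2}\int\chi_z^2\,dx\le1.$$
Pinsker's inequality gives the total variation condition. The risk is therefore at least $c\,|Z|\,\alpha_n^2\rho^{2p}\nu\rho^d\ge c\,\alpha_n^2\psi_n$.

(b) Let $k=\lceil n^{1/d}\rceil$. Divide $[0,1]^d$ into $k^d$ congruent cubes with centres $y_j$, and put
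$$U_\omega(x)=\tfrac12\sum_j\omega_j\,\varphi(k(x-y_j),0),\qquad F_\omega(x,t)=-a\alpha_n\,(t-U_\omega(x))^2,\qquad\Phi(x,t)=at.$$
Since $\alpha_nk^p\le2^p$, assumptions (A1)–(A3) hold for a small constant $a$. For every $\omega$ we have $m=0$, whereas $m^*=a\alpha_n(U_\omega+1/4)$. Changing $\omega_j$ affects the data only if some $X_i$ falls into the support of the $j$-th bump. This has probability at most $n(4k)^{-d}\le1/4$. Assouad's lemma gives the bound $c\alpha_n^2$. ∎

**Proof of Theorem 3.** Apply Lemma 4 with $F=0$, $\alpha=1$ and $\Phi=H$. Then $\rho^{-d}/\ell=\rho^{-p\gamma}$. As there are at most $\rho^{-c}$ patches, $\mathcal E_d$ has a $c\rho^p$-cover of log-cardinality at most $V(1/\rho)^c\rho^{-p\gamma}$.

Conversely, (3) with $\alpha=1$ gives $2^{|Z|}$ members of $\mathcal E_d$ at mutual distance $a'\rho^p$, where $|Z|\ge c\rho^{-p\gamma}$. In both bounds choose $\rho$ of order $\delta^{1/p}$. ∎

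**Proof of Corollary 1.** Components are bounded by $C$ and uniformly Lipschitz. Their arguments lie in $[-\beta,\beta]^{d^*}$ with $\beta=\max\{d,CK\}$. After rescaling this cube, Theorem 3 applies to them with $\gamma^*=(d^*+1-2/p)/p$. It provides a $\delta$-cover, which we may take to consist of components.

Replace each of the boundedly many components of a model by a member of this cover, and round the vectors $a_j$ within $[-1,1]^d$ to precision $\delta$. By induction on the level, the model changes by at most $c\delta$. This gives a $c\delta$-cover of log-cardinality at most $V(1/\delta)^c\delta^{-\gamma^*}$. Lemma 5 with $\delta=n^{-1/(2+\gamma^*)}$ yields the upper bound.

For the lower bound, note that the maxima in (3), with $\alpha=1$ and $d$ replaced by $d^*$, are components. Apply the proof of Theorem 2(a) to the first $d^*$ coordinates of $X$. ∎

**Proof of Corollary 2.** Let $\bar g$ be the same kernel estimate computed from the unobserved outputs $Y_{n+i}$. The usual bias–variance bound [6] gives
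$$\mathbf E\int|\bar g-g|\,dy\le c\big(h^r+(N_nh)^{-1/2}\big)\le ch^r.$$
As in [4], we compare the two estimates term by term:
$$\mathbf E\int|\hat g-\bar g|\,dy\le\frac2h\,\mathbf E|Y-\hat m_n(X)|.$$
By Theorem 1 and the assumptions, the right-hand side is at most $V(n)^c(\alpha_n^2\psi_n)^{1/2}/h=V(n)^ch^r$. ∎

## References

1. R. Astudillo and P. Frazier. Bayesian optimization of composite functions. *Proc. ICML*, 2019.
2. B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47, 2019.
3. E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
4. A.-K. Bott, T. Felber and M. Kohler. Estimation of a density in a simulation model. *J. Nonparametr. Stat.* 27, 2015.
5. J. P. Den Hartog. *Mechanical Vibrations*, 4th ed. McGraw-Hill, 1956.
6. L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.
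7. B. Götz, S. Kersting and M. Kohler. Estimation of an improved surrogate model in uncertainty quantification by neural networks. *Ann. Inst. Statist. Math.* 73, 2021.
8. N. W. Hagood and A. von Flotow. Damping of structural vibrations with piezoelectric materials and passive electrical networks. *J. Sound Vib.* 146, 1991.
9. M. Jin, V. Khattar, H. Kaushik, B. Sel and R. Jia. On solution functions of optimization: universal approximation and covering number bounds. arXiv:2212.01314.
10. S. Kersting and M. Kohler. Estimation of an improved surrogate model in uncertainty quantification by neural networks. CRC 805, Technische Universität Darmstadt.
11. C. O. Kiselman. How smooth is the shadow of a smooth convex body? *J. London Math. Soc.* 33, 1986.
12. M. Kohler and A. Krzyżak. Nonparametric regression based on hierarchical interaction models. *IEEE Trans. Inform. Theory* 63, 2017.
13. M. Kohler and A. Krzyżak. Estimation of a density using an improved surrogate model. *Electron. J. Stat.* 15, 2021 (preprint 2017).
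14. A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Amer. Math. Soc. Transl.* (2) 17, 1961.
15. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
16. Y. Yomdin. On functions representable as a supremum of a family of smooth functions. *SIAM J. Math. Anal.* 14, 1983.
17. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834, Springer, 2004.
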